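# Shrinking at the Unit Root: When Adaptive Stochastic Volatility Is Locally Adaptive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Shrinkage Processes (DSP) are used in Adaptive Stochastic Volatility (ASV) and Bayesian trend filtering so that the accuracy of an estimate in one period depends only on the signal in that period. We determine when this happens. Among all fixed hyperpriors for the dynamic horseshoe, exactly one is locally adaptive: the point mass at the unit root $\phi=1$, which the usual specification excludes. The unit-root posterior has no tuning parameter and satisfies an oracle inequality on all time intervals simultaneously. This holds for every differencing order, and the true volatility may be an arbitrary predictable process subject to a mild size bound. Every other fixed hyperprior is inconsistent, for some bounded signal, on a flat stretch that covers a fixed fraction of the sample. For the default hyperprior with first differences, a sinusoid in the first half of the sample is enough to destroy consistency in a flat second half.

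## 1 Introduction

Volatility is rarely equally hard to estimate at all times. Asset returns alternate between crises and long calm spells, and the variability of electricity demand changes quickly in some seasons and hardly at all in others. A good estimate should follow the turbulent periods closely and still average over long windows in the calm ones.

Cho and Matteson (2024) designed ASV for this purpose. They place the DSP of Kowal, Matteson and Ruppert (2019) on the differences of the log-variance, and they identify local adaptability and robustness to the volatility dynamics as the main advantages. Both claims are supported by simulations. Their theory concerns identifiability and the stationary law of the prior, which exists only when the autoregressive coefficient satisfies $|\phi|<1$.

Existing results do not decide whether such a posterior is locally adaptive. They fall into three groups. (1) For dependent shrinkage priors, Kowal et al. (2019) and Mascaretti and Kowal (2026) describe how one shrinkage coefficient responds to its neighbors, which does not give a rate of estimation. (2) Contraction rates for static heavy-tailed priors on differences (Song and Cheng, 2020; Banerjee, 2022) concern the loss over the whole sample, which is dominated by the roughest period. (3) Local guarantees are available for other procedures. These include the frequentist estimators of Goldenshluger and Nemirovski (1997), Chatterjee and Goswami (2022) and Chatterjee (2024). The closest Bayesian work is Ročková and Rousseau (2021), who prove spatial adaptation for spike-and-slab, tree and partition priors and disprove it for hierarchical Gaussian priors.

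We give a necessary and sufficient condition: a fixed hyperprior makes the dynamic horseshoe locally adaptive if and only if it sets $\phi=1$. In a stationary process the frequency of large increments is a global parameter. The posterior learns it from the turbulent periods and then imposes it on the calm ones. A random walk has no such frequency. It stays low for $n$ steps and then returns with a probability that is only polynomially small in $n$, so distant periods have little influence on each other.

Random walks for the log-variances of a smoothness prior go back to Lang, Fronk and Fahrmeir (2002). On a chain, the default prior of Mascaretti and Kowal (2026) has the same log-variance increments as the unit-root prior, with the level anchored differently. Our contribution is the analysis of the posterior.

Section 2 presents the model and defines local adaptivity. Section 3 treats the unit root, and Section 4 treats stationary shrinkage. Complete proofs are in Appendix A.

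## 2 Methodology

### 2.1 Adaptive Stochastic Volatility with the Dynamic Horseshoe

ASV models a zero-mean series as $y_t=\exp\{h_t/2\}\epsilon_t$ with standard normal $\epsilon_t$. Writing $z_t=\log y_t^2$, the model for $t=1,\dots,T$ is

$$
\begin{aligned}
&z_t=h_t+\xi_t, && \xi_t\overset{iid}{\sim}f,\\
&\Delta^kh_t=\omega_t=e^{v_t/2}a_t, && a_t\overset{iid}{\sim}N(0,1),\\
&v_t=\mu+\phi(v_{t-1}-\mu)+\eta_t, && \eta_t\overset{iid}{\sim}Z(1/2,1/2,0,1),
\end{aligned}\tag{1}
$$

with $v_0=\mu$ and $h_t=0$ for $t\le0$. The innovations $\eta_t$ have density $q(x)=\{2\pi\cosh(x/2)\}^{-1}$, so $e^{\eta_t/2}$ is half-Cauchy.

For ASV, $f$ is the $\log\chi_1^2$ density. All results also hold for the standard normal $f$, in which case (1) is the Bayesian trend filter with known noise variance.

The pair $\theta=(\mu,\phi)$ has a hyperprior $H$ on $\{\mathbb R\times(-1,1)\}\cup\{(0,1)\}$. The static horseshoe is the case $\phi=0$. At $\phi=1$ the parameter $\mu$ drops out of the recursion, and we set it to zero. We call the point mass at $(0,1)$ the *unit-root prior*. The joint law of all variables in (1) is denoted by $\Pi$, and the exact, untempered posterior by $\Pi(\cdot\mid z)$.

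### 2.2 Local Adaptivity

The data need not follow the prior. We assume that $z_t=h_t^*+\xi_t$ is adapted to a filtration $(\mathcal F_t)$, where

$$
h^*_t\text{ is }\mathcal F_{t-1}\text{-measurable},\qquad |h_t^*|\le T,\qquad \xi_t\sim f\text{ is independent of }\mathcal F_{t-1}.\tag{2}
$$

We write $\mathbb P$ and $\mathbb E$ for this law. If the size bound can fail, truncating $h^*$ adds $\mathbb P(\max_t|h_t^*|>T)$ to the error probabilities below. Deterministic, GARCH, stochastic volatility and Markov-switching dynamics with Gaussian $\epsilon_t$ are therefore covered.

For an interval $I\subseteq\{1,\dots,T\}$, define the loss

$$
d_I(h,g)=\sum_{t\in I}\psi(h_t-g_t),\qquad \psi(x)=\min(x^2,|x|).
$$

For ASV, $\psi(h_t-g_t)$ is equivalent up to constants to the Rényi divergence of order $1/2$ between $N(0,e^{h_t})$ and $N(0,e^{g_t})$.

For $g\in\mathbb R^I$, let $Dg$ be the vector of $k$th differences that involve only times in $I$, and let $s(g)$ count its nonzero entries. Fix any $B>0$. The *local oracle risk* is

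$$
R_I=\inf\Big\{\sum_{t\in I}(g_t-h_t^*)^2+\{1+s(g)\}\log T:\ \max_{t\in I}|g_t-h^*_t|\le B\Big\}.
$$

This is the best balance of bias and complexity among piecewise polynomials of degree less than $k$. It does not involve $h^*$ outside $I$.

We call $H$ *locally adaptive* if, for some $C$ and uniformly over (2),

$$
\mathbb E\,\Pi\{d_I(h,h^*)\le CR_I\text{ for all intervals }I\mid z\}\to1 .
$$

This is a posterior version of the criterion of Chatterjee and Goswami (2022).

## 3 The Unit-Root Process and its Properties

**Theorem 1.** *Let $k\ge1$ and $\gamma>0$, and use the unit-root prior. There is $C=C(k,B,\gamma)$ such that, for every process satisfying (2),*

$$
\mathbb E\,\Pi\{d_I(h,h^*)\le CR_I\text{ for all intervals }I\mid z\}\ge1-CT^{-\gamma}.
$$

*Proof.* Once negligible increments are discarded, the prior factorizes at any time point up to a power of $T$. This reduces the problem to a single interval. There, the heavy tail of $\omega_t$ makes the complexity of a path small relative to its distance from the oracle, so the path can be excluded by a martingale test. See Appendix A.1. ∎

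**Corollary 1.1.** *For large $T$, the following hold for all intervals $I$ on the event in Theorem 1.*

1. *If $h^*$ is a piecewise polynomial of degree less than $k$ on $I$ with $s$ breaks, then $d_I(h,h^*)\le C'(s+1)\log T$.*
2. *If $h_t^*=F(t/T)$ on $I$, where $F$ lies in a fixed $\alpha$-Hölder ball with $0<\alpha\le k$, and if $|I|\ge\ell_\alpha:=(T^{2\alpha}\log T)^{1/(2\alpha+1)}$, then*
$$
d_I(h,h^*)/|I|\le C'(\log T/T)^{2\alpha/(2\alpha+1)}.
$$

*Moreover, with probability at least $1-4CT^{-\gamma}$, the coordinatewise posterior median $\tilde h$ satisfies $d_I(\tilde h,h^*)\le4CR_I$ for all $I$.*

*Proof.* For the first claim take $g=h^*$. For the second take Taylor polynomials on pieces of length $\lceil\ell_\alpha\rceil$.

By Markov's inequality, the event $G$ of Theorem 1 has posterior mass at least $3/4$ with the stated probability. Then $G\cap\{|h_t-h_t^*|\ge|\tilde h_t-h_t^*|\}$ has mass at least $1/4$ for each $t$. Hence $d_I(\tilde h,h^*)\le4\int_Gd_I(h,h^*)\,d\Pi(h\mid z)$. ∎

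The logarithm cannot be removed in general. With Gaussian noise, the minimax risk for signals with $s\ge3$ constant pieces has order $s\log(eT/s)$ (Gao, Han and Zhang, 2020).

## 4 Stationary Processes with Learned Parameters

**Theorem 2.** *Let $k\ge1$, and let $H$ be any hyperprior that does not depend on $T$ and has $H(|\phi|<1)>0$. There are $\beta,c>0$ and deterministic sequences $h^*$, bounded uniformly in $T$ and equal to zero on the set $I$ of the last $\lfloor\beta T\rfloor$ times, such that*

$$
\mathbb E\,\Pi\{d_I(h,h^*)\le c|I|\mid z\}\to0.
$$

*Proof.* The early observations are chosen to confine the posterior of $\theta$ to a compact set of stationary values. No such value permits a long flat stretch. See Appendix A.2. ∎

Since $R_I=\log T$ in Theorem 2, the two theorems give the characterization.

**Corollary 2.1.** *For every $k\ge1$, a fixed hyperprior is locally adaptive if and only if it is the unit-root prior.*

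For the hyperpriors used in practice, the failure occurs for explicit smooth signals. The design below, with one rough half and one flat half, follows Ročková and Rousseau (2021). We now allow $H$ to depend on $T$, and assume that for some $b$ and all large $T$,

$$
H(|\mu+x|\le1,\ |\phi|\le1/T)\ge T^{-b}\qquad\text{for all }0\le x\le3\log T.\tag{3}
$$

This holds for the default of Cho and Matteson (2024), in which $\mu\sim Z(1/2,1/2,0,1)$ and $(\phi+1)/2\sim\mathrm{Beta}(10,2)$. It also holds for the static horseshoe with a half-Cauchy global scale, and it survives rescaling $e^{\mu/2}$ by any fixed power of $T$.

**Theorem 3.** *Let $k=1$ and assume (3). There are $A,L_0,c>0$, depending only on $b$, with the following property. Let $L=L_T$ be an even integer with $L_0\le L\le T/\log T$, let $N=\lfloor T/(6L)\rfloor$, and set*

$$
h_t^*=AL^{-1/2}\sin(2\pi t/L)\,\mathbf 1\{t\le3NL\}.
$$

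*On the flat half $I=\{t>T/2\}$,*

$$
\mathbb E\,\Pi\{d_I(h,h^*)\le c|I|/L\mid z\}\to0 .
$$

*For Gaussian $f$ and large $T$, the posterior mean $\hat h$ also satisfies $\mathbb E\sum_{t\in I}(\hat h_t-h_t^*)^2\ge c|I|/L$.*

*Proof.* We show that no value of $\theta$ makes it likely both to follow the sinusoid and to be flat afterwards. Near $|\phi|=1$ this follows from anti-concentration, and elsewhere from the log-concavity of $q$. See Appendix A.3. ∎

With $L$ fixed, a seasonal pattern in the first half makes the default ASV posterior inconsistent in the second. With $L\asymp T^{2\alpha/(2\alpha+1)}$ and $\alpha\le1$, the signal stays in a fixed $\alpha$-Hölder ball. The average loss on the flat half is then at least of order $T^{-2\alpha/(2\alpha+1)}$. In both cases the unit-root posterior has average loss $O(\log T/T)$ there.

## 5 Conclusion

The dynamic horseshoe can deliver the local adaptivity and robustness for which ASV was proposed. With a fixed hyperprior, it does so only when stationarity is given up. In a Gibbs sampler, the change amounts to fixing $(\mu,\phi)=(0,1)$ and omitting their updates.

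Corollary 2.1 does not classify hyperpriors calibrated to $T$, although Theorem 3 covers those that satisfy (3). Our guarantees concern losses over intervals. Pointwise coverage, the nugget model and the joint model for the mean and variance remain to be studied.

## References

- Banerjee, S. (2022). Horseshoe shrinkage methods for Bayesian fusion estimation. *Comput. Statist. Data Anal.* 174.
- Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.
- Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2.
- Chatterjee, S. (2024). Minmax trend filtering. arXiv:2410.03041.
- Chatterjee, S. and Goswami, S. (2022). Spatially adaptive online prediction of piecewise regular functions. arXiv:2203.16587.
- Cho, J. B. and Matteson, D. S. (2024). Smoothing variances across time: adaptive stochastic volatility. arXiv:2408.11315.
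- Gao, C., Han, F. and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Ann. Statist.* 48.
- Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.
- Giacomin, G. (2007). *Random Polymer Models.* Imperial College Press.
- Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* 6.
- Kowal, D. R., Matteson, D. S. and Ruppert, D. (2019). Dynamic shrinkage processes. *J. R. Stat. Soc. B* 81.
- Kozlov, M. V. (1976). On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. *Theory Probab. Appl.* 21.
- Lang, S., Fronk, E.-M. and Fahrmeir, L. (2002). Function estimation with locally adaptive dynamic models. *Comput. Statist.* 17.
- Mascaretti, A. and Kowal, D. R. (2026). Graph-dependent shrinkage priors for Bayesian trend filtering. arXiv:2608.23802.
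- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
- Ročková, V. and Rousseau, J. (2021). Ideal Bayesian spatial adaptation. arXiv:2105.12793.
- Song, Q. and Cheng, G. (2020). Bayesian fusion estimation via t shrinkage. *Sankhyā A* 82.

## A Proofs of Theorems

Throughout, $T$ is large, and $c,C$ are positive constants that may change from line to line. Since $\sqrt\psi$ is concave on $[0,\infty)$, we have $\psi(x+y)\le2\psi(x)+2\psi(y)$.

Put $u=-\log f$, $U(h)=\sum_tu(z_t-h_t)$ and $Z=\int e^{-U(h)}d\Pi(h)$. Thus $Z$ is the density of $z$ under $\Pi$. Both choices of $f$ satisfy $u(x)\ge c(1+|x|)$ and $|u'|\le Cu$, and hence

$$
u(x+y)\le e^{C|y|}u(x).\tag{4}
$$

With $\tilde\xi=\xi-\mathbb E\xi$, both also satisfy

$$
\mathbb Ee^{s\tilde\xi}\le e^{C_0s^2}\qquad(|s|\le1/4).\tag{5}
$$

The variable $Y_y=u(\xi-y)-u(\xi)$ equals $\{y+e^\xi(e^{-y}-1)\}/2$ for ASV and $y^2/2-y\xi$ for Gaussian noise. The $\chi_1^2$ and normal moment generating functions give $\rho,C>0$ such that, for $y$ in a fixed bounded set,

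$$
\mathbb Ee^{\rho Y_y}\le e^{Cy^2},\qquad \mathbb EY_y\le Cy^2,\qquad\mathbb EY_y^2\le Cy^2.\tag{6}
$$

We use three standard facts.

- The random walk $S_n=\eta_1+\dots+\eta_n$ satisfies $\Pi(\max_{i\le n}S_i\le x)\le C(1+x)/\sqrt n$ for $x\ge0$ (Kozlov, 1976).
- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- A log-concave density with variance $\sigma^2$ is bounded by $C/\sigma$.

The upper bound combines prior mass with tests, as in Ghosal, Ghosh and van der Vaart (2000), and uses code lengths as in Barron and Cover (1991). Cutting a walk at polynomial cost is familiar from pinning models (Giacomin, 2007). The lower bounds use prior mass comparisons, as in Castillo (2008).

### A.1 Theorem 1

Set $\delta=T^{-k-5}$ and $\mathcal L=\delta\mathbb Z\cap[-T^4,T^4]$. Set $K=\kappa\log T$, where $\kappa\ge2k+14$ is large enough for the following lemma.

**Lemma 1.** *If $\max_t|\omega_t|\le T^4$, then $\Pi(\max_tv_t>K\mid\omega)\le T^{-\gamma}$.*

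*Proof.* Let $\Phi=-\log q$. Given $\omega$, whose entries are almost surely nonzero, the density of $v$ is proportional to

$$
\exp\Big\{-\sum_t\Phi(v_t-v_{t-1})-\tfrac12\sum_t(v_t+\omega_t^2e^{-v_t})\Big\}.
$$

Let $K_0=\log(2T^8)$ and $G(x)=e^{(x-K_0)_+/8}-1$. Integrate by parts in each $v_t$ and sum over $t$. Since $G(v_0)=0$,

$$
\sum_tEG'(v_t)=\sum_tE\big[\{G(v_t)-G(v_{t-1})\}\Phi'(v_t-v_{t-1})\big]+\tfrac12\sum_tE\big[G(v_t)(1-\omega_t^2e^{-v_t})\big].
$$

The first sum on the right is nonnegative, because $G$ is nondecreasing and $\Phi'(x)$ has the sign of $x$. The second term is at least $\frac14\sum_tEG(v_t)$. Since $G'\le(G+1)/8$, we obtain $\sum_tEG(v_t)\le T$. Markov's inequality gives the bound $T/G(K)$. ∎

Let $x_t=0$ if $v_t\le-K$. Otherwise let $x_t$ be the multiple of $\delta$ nearest to $\omega_t$. In both cases $|x_t|\le2|\omega_t|$. For a word $w\in(\delta\mathbb Z)^m$, define

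$$
p(w)=\Pi\big\{(x_1,\dots,x_m)=w,\ \max_{t\le m}v_t\le K\big\},
$$

with $p=1$ for the empty word.

**Lemma 2.** *For words of total length at most $T$, the concatenation $ww'$ satisfies*

$$
T^{-C}p(w)p(w')\le p(ww')\le T^Cp(w)p(w').
$$

*If $w$ has $s$ nonzero letters, all of size at most $2^kT^4$, then $p(w)\ge T^{-C(1+s)}$.*

*Proof.* Let $y,y'\in(-K,K]$. Let $P_\ell(y,y')$ be the density for the walk to go from $y$ to $y'$ in $\ell\ge1$ steps with all intermediate values at most $-K$. Let $P_\ell(y)$ be the probability that its next $\ell\ge0$ values are all at most $-K$. We claim that both lie in $[T^{-C},1]$ for $\ell\le T$.

The upper bounds follow from $q\le1$. A single step of size at most $2K+3$ has density at least $T^{-C}$, which settles $\ell=1$. For $\ell\ge2$, first step into $[-K-2,-K-1]$. Then take $n=\ell-2$ steps with $\max_iS_i\le1$ and $|S_n|\le1$, and finally step to the destination.

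The middle event has probability at least $cT^{-3/2}$. Indeed, for $n\ge1$, symmetry, unimodality and Chebyshev's inequality give $\Pi(|S_n|\le1)\ge c/\sqrt n$. When $|S_n|\le1$, the cyclic shift of the increments that starts at the maximum has all partial sums at most $1$. This proves the claim.

Call $t$ active if $v_t>-K$. Decompose $p$ according to the active times and the values of $v$ at those times. The integrand contains one factor $P_\ell(y,y')$ per gap, a final factor $P_\ell(y)$, and the conditional probabilities of the letters at active times. The integrands of $p(ww')$ and $p(w)p(w')$ agree except at the cut, where one $P$-factor is replaced by two. This proves the first assertion.

A zero word of length $\ell$ has $p\ge P_\ell(0)\ge T^{-C}$. A single letter of the stated size has $p\ge T^{-C}$, as is seen by restricting $v_1$ to $[K-1,K]$. Concatenation gives the second assertion. ∎

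We next define the complexity of a path on an interval $I$, and abbreviate $d_I$ to $d$. A *code* $Q$ consists of a partition of $I$ into intervals and a polynomial of degree less than $k$ on each piece. The polynomial must have integer coefficients in a fixed basis that is orthonormal for counting measure on that piece. We regard $Q$ as a vector in $\mathbb R^I$ and put

$$
\operatorname{len}(Q)=3\sum_{\text{pieces }J}\log(1+|J|)+3\sum_{\text{coefficients }n}\log(2+|n|).
$$

Since $\sum_{\ell\ge1}(1+\ell)^{-3}<1/2$ and $\sum_{n\in\mathbb Z}(2+|n|)^{-3}<1$, we have $\sum_Qe^{-\operatorname{len}(Q)}\le1$. Define

$$
\operatorname{comp}(h,g)=\min_Q\{\operatorname{len}(Q)+d(h,g+Q)\}.
$$

**Lemma 3.** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $I$, $g\in\mathcal L^I$ and $r\ge\{1+s(g)\}\log T$,*

$$
\sum_{h\in\mathcal L^I}p(Dh)\,\mathbf 1\{\operatorname{comp}(h,g)>\varepsilon d(h,g)+C_\varepsilon r\}\le e^{-2r}.
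$$

*Proof.* If $|I|\le k$, every vector is a polynomial, and the rounding argument in (iv) applies with one piece. Otherwise relabel $I$ as $\{1-k,\dots,m\}$. Draw $x_1,\dots,x_m$ from the prior and consider any $h$ with $Dh=x$. There are at most $T^C\le e^{Cr}$ choices for its first $k$ values. After replacing $r$ by a constant multiple, it suffices to prove the complexity bound for all such $h$ outside an event of probability $4e^{-r}$.

*(i) Knots.* Let $\tau_0=0$ and

$$
\tau_j=\min\{t>\tau_{j-1}:v_t>-(2k+4)\log(t-\tau_{j-1})\}.
$$

Put $\ell_j=\tau_j-\tau_{j-1}$ and $\ell_0=1$. Let $N$ count the knots $\tau_j$ in $[1,m]$.

The walk is nonpositive between knots, and $v_{\tau_j}\ge-(2k+4)\log\ell_j$. Kozlov's bound therefore gives

$$
E\{(1+\ell_{j+1})^{1/4}\mid v_1,\dots,v_{\tau_j}\}\le C(1+\log\ell_j)\le C'(1+\ell_j)^{1/8}.
$$

Thus $(C')^{-j}(1+\ell_j)^{1/8}\prod_{i=1}^j(1+\ell_i)^{1/8}$ is a supermartingale. By the maximal inequality, except with probability $2e^{-r}$,

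$$
\sum_{j=1}^N\log(1+\ell_j)\le C_1N+8r,\tag{7}
$$

where $C_1\ge1$.

*(ii) The number of knots.* By (7), at most $N/2+4r$ knots have $\log(1+\ell_j)>2C_1$. The others have $v_{\tau_j}>-C_2$, where $C_2=2C_1(2k+4)$. Hence the predictable set

$$
\mathcal O=\{1\le t\le m:v_{t-1}>-C_2,\ (Dg)_t=0\}
$$

satisfies $N\le2|\mathcal O|+Cr$. For $t\in\mathcal O$,

$$
|\Delta^k(h-g)_t|=|x_t|\ge X_t:=(e^{(\eta_t-C_2)/2}|a_t|-1)_+\mathbf 1\{\eta_t\ge0\}.
$$

It follows that $\sum_{t\in\mathcal O}\psi(X_t)\le Cd(h,g)$.

The $X_t$ are iid. They have $E\psi(X_t)=\infty$, because the half-Cauchy law has infinite mean. For every $M$ there is therefore $\rho_M>0$ with $Ee^{-\rho_M\psi(X_t)}\le e^{-\rho_MM}$. Consequently $\exp[\rho_M\sum_{t\in\mathcal O}\{M-\psi(X_t)\}]$ has mean at most one. Except with probability $e^{-r}$,

$$
N\le Cd(h,g)/M+C_Mr,\tag{8}
$$

where $C$ does not depend on $M$.

*(iii) Polynomial approximation.* Cut $I$ just before each of $\tau_0,\dots,\tau_N$. On a piece $J$ starting at a knot $\tau$, define

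$$
e_t=(-1)^k\sum_{i\in J,\ i\ge t+k}\binom{i-t-1}{k-1}x_i.
$$

Within $J$ we have $\Delta^ke=x$, so $h-e$ is a polynomial of degree less than $k$ there. The initial piece has fewer than $k$ points, and on it we set $e=0$. By the definition of the knots,

$$
\sum_{t\in J}|e_t|\le\sum_{i\in J,\ i>\tau}(i-\tau)^k|x_i|\le2\sum_{i\in J,\ i>\tau}\frac{|a_i|}{(i-\tau)^2}.
$$

The knots depend only on $v$, so $E(\exp\{\|e\|_1/2\}\mid v)\le C^{N+1}$. Except with probability $e^{-r}$, we obtain $\|e\|_1\le C(N+r)$.

*(iv) Coding.* Make $s(g)$ further cuts so that $g$ is also a polynomial on each piece. Obtain $Q$ by rounding the coefficients of $h-e-g$. There are at most $N+s(g)+2$ pieces, so $d(h,g+Q)\le C(N+r)$. By (7), the first sum in $\operatorname{len}(Q)$ is also at most $C(N+r)$.

Each coefficient on $J$ has size at most $(\sum_{t\in J}Q_t^2)^{1/2}\le1+2d_J(Q,0)$. Since the logarithm is sublinear, the second sum in $\operatorname{len}(Q)$ is at most $\frac\varepsilon4d(Q,0)+C_\varepsilon(N+r)$. Using $d(Q,0)\le2d(h,g)+2d(h,g+Q)$, we get

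$$
\operatorname{comp}(h,g)\le\tfrac\varepsilon2d(h,g)+C_\varepsilon(N+r).
$$

Now apply (8) with $M$ large. ∎

*Proof of Theorem 1.*

**Step 1: reduction to the lattice.** Work on the event $\max_tu(\xi_t)\le T$, whose complement has probability at most $e^{-cT}$. Require successively that $v_t\in[2\log T,2\log T+1]$ and $|h_t-h_t^*|\le1$. This has prior probability at least $T^{-CT}$, so (4) gives $Z\ge e^{-CT^2}$.

Since $U\ge0$, the events $\{U(h)>T^3\}$ and $\{\max_t|a_t|>T^2\}$ each have posterior mass at most $e^{-T^3/2}$. If $U(h)\le T^3$, then $\|h\|_\infty\le CT^3$ and Lemma 1 applies. Note that $v$ is independent of $z$ given $h$. Thus

$$
\mathcal G=\{U(h)\le T^3,\ \max_t|a_t|\le T^2,\ \max_tv_t\le K\}
$$

has posterior mass at least $1-2T^{-\gamma}$.

Let $\bar h$ solve $\Delta^k\bar h=x$ with zero initial values. When $\max_t|a_t|\le T^2$, we have $|x_t-\omega_t|\le\delta$ and $\|h-\bar h\|_\infty\le T^{-5}$. By (4), $U(h)$ and $U(\bar h)$ then differ by at most $1$ whenever either is at most $T^3$. It follows that

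$$
\sum_{g\in\mathcal L^T}p(\Delta^kg)e^{-U(g)}\le eZ+e^{-T^3}+\Pi(\max_t|a_t|>T^2)\le3Z .
$$

Let $\bar\Pi$ be the probability on $\mathcal L^T$ proportional to these summands. For every set $\mathcal A$,

$$
\Pi(\mathcal G,\ \bar h\in\mathcal A\mid z)\le3e\,\bar\Pi(\mathcal A).
$$

On $\mathcal G$ we have $d_I(h,h^*)\le2d_I(\bar h,h^*)+1$. It therefore suffices to prove the theorem for $\bar\Pi$.

**Step 2: localization.** Fix $I$. Apart from at most $2k$ letters, the word $\Delta^kh$ consists of three subwords. These depend on $h$ only before, inside and after $I$, respectively. By Lemma 2, $p(\Delta^kh)$ is within a factor $T^C$ of the product of their $p$-values. The likelihood factorizes exactly, so the sums over the outer coordinates cancel. For $\mathcal A\subseteq\mathcal L^I$, this gives

$$
\bar\Pi(h_I\in\mathcal A)\le T^C\,\frac{\sum_{h\in\mathcal A}p(Dh)\Lambda(h)}{\sum_{h\in\mathcal L^I}p(Dh)\Lambda(h)},\qquad\Lambda(h)=\prod_{t\in I}\frac{f(z_t-h_t)}{f(\xi_t)}.\tag{9}
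$$

**Step 3: tests.** Let $\chi$ denote truncation to $[-1,1]$, and let $\lambda=\min\{1/4,1/(8C_0)\}$. For deterministic $h,g'\in\mathbb R^I$, put $\zeta_t=\lambda\chi(g'_t-h_t^*)$ and

$$
X(g')=\sum_{t\in I}(\zeta_t\tilde\xi_t-C_0\zeta_t^2),\qquad
M(h,g')=\Lambda(h)\exp\sum_{t\in I}\{\zeta_t(h_t-h_t^*-\tilde\xi_t)-C_0\zeta_t^2\}.
$$

The $\zeta_t$ are predictable. Multiplication by the $t$th factor of $\Lambda(h)$ shifts the conditional law of $\xi_t$ by $h_t-h_t^*$. By (5) and successive conditioning, $\Lambda(h)$, $e^{X(g')}$ and $M(h,g')$ all have mean at most one.

Write $y=h_t-h^*_t$ and $y'=g'_t-h^*_t$. We have

$$
\chi(y')y'=\psi(y')\ge\chi(y')^2,\qquad|\chi(y')(y-y')|\le\tfrac14\chi(y')^2+\psi(y-y').
$$

Therefore

$$
2C_0\zeta_t^2-\zeta_ty\le-\tfrac\lambda2\psi(y')+\lambda\psi(y-y')\le-\tfrac\lambda4\psi(y)+\psi(y-y').
$$

Summing over $I$ yields

$$
\Lambda(h)\le M(h,g')\exp\{X(g')+d(h,g')-\tfrac\lambda4d(h,h^*)\}.\tag{10}
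$$

**Step 4: a union bound.** Fix $I$, $g\in\mathcal L^I$ and an integer $r\ge C_3\{1+s(g)\}\log T$. Take $\varepsilon=\lambda/16$ and

$$
\mathcal S=\{h\in\mathcal L^I:\operatorname{comp}(h,g)\le\varepsilon d(h,g)+C_\varepsilon r\}.
$$

Let $Q_h$ attain $\operatorname{comp}(h,g)$. These objects are deterministic. By Markov's inequality, each of the following fails with probability at most $e^{-r}$.

- (a) If $\max_I|g_t-h_t^*|\le B+1$, then $\log\Lambda(g)\ge-C\{\sum_I(g_t-h_t^*)^2+r\}$.
- (b) $\sum_{h\notin\mathcal S}p(Dh)\Lambda(h)\le e^{-r}$.
- (c) $X(g+Q)\le\operatorname{len}(Q)+r$ for all $Q$.
- (d) $\sum_hp(Dh)M(h,g+Q_h)\le e^{2r}$.

For (a), apply (6) to the predictable shifts $(g_t-h_t^*)\mathbf 1\{|g_t-h_t^*|\le B+1\}$. For (b), use Lemma 3. For (c), use $\sum_Qe^{-\operatorname{len}(Q)}\le1$. For (d), use $\sum_hp(Dh)\le|\mathcal L|^k\le e^r$.

There are at most $T^{C(1+s)}$ pairs $(I,g)$ with $s(g)=s$. For $C_3$ large, (a)–(d) thus hold for all $(I,g,r)$ with probability at least $1-T^{-\gamma}$. On this event, $g$ and $r$ may be chosen to depend on the data.

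For each $I$, take a near-minimizer in $R_I$. Round its first $k$ values and its $k$th differences to $\delta\mathbb Z$. The result is a vector $g\in\mathcal L^I$ with

$$
\max_I|g_t-h_t^*|\le B+1,\qquad\sum_I(g_t-h_t^*)^2+\{1+s(g)\}\log T\le3R_I.
$$

By Lemma 2 and (a) with $r=\lceil3C_3R_I\rceil$, the denominator in (9) is at least $e^{-CR_I}$.

Now take $r=\lceil C_4R_I\rceil$ with $C_4\ge3C_3$. We have $d(h,g)\le2d(h,h^*)+6R_I$. For $h\in\mathcal S$, (10) and (c) give

$$
\Lambda(h)\le M(h,g+Q_h)\exp\{Cr-\tfrac\lambda8d(h,h^*)\}.
$$

By (b) and (d), the numerator in (9) for $\mathcal A=\{d(h,h^*)>C_5r\}$ is at most $2e^{-r}$ when $C_5$ is large. Since $R_I\ge\log T$, a large $C_4$ makes (9) at most $T^{-\gamma-2}$. Summing over $I$ completes the proof. ∎

### A.2 Theorem 2

Chernoff's bound and the recursion for $v$ show that, outside an event of probability $e^{-T}$,

$$
\sum_{t\le T}|\log a_t^2|\le CT,\qquad\sum_{t\le T}|v_t-\mu|\le\frac{\sum_{t\le T}|\eta_t|}{1-|\phi|}\le\frac{CT}{1-|\phi|}\quad(|\phi|<1).\tag{11}
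$$

Choose a compact $\Theta_0\subset\mathbb R\times(-1,1)$ with $H(\Theta_0)>0$.

**Step 1: a test for $\theta$.** We construct a set $\mathcal T$, a compact $\Theta_1\subset\mathbb R\times(-1,1)$ and $c_1\in(0,1]$ such that

$$
\Pi(\theta\in\Theta_0,\ z\notin\mathcal T)+\Pi(\theta\notin\Theta_1,\ z\in\mathcal T)\le e^{-c_1T}.\tag{12}
$$

In this step, "typically" means outside an event of exponentially small probability, uniformly over the values of $\theta$ concerned.

For $\theta\in\Theta_0$, (11) implies that $|v_{t-1}|\le C$ at no fewer than $T/2$ times. Given the past at such a time, $2M\le|\omega_t|\le3M$ has probability at least $6\nu$. Here $\nu=c/M$, and $c$ does not depend on $M\ge1$. By Azuma's inequality, typically at least $2\nu T$ times $t>k$ satisfy $2M\le|\omega_t|\le3M$.

The noise has exponential tails, so we can fix $M$ with $\Pi(|\Delta^k\xi_t|>M/2)\le\nu/4$. Apply Hoeffding's inequality in each residue class modulo $k+1$. Typically at most $\nu T/2$ times have $|\Delta^k\xi_t|>M/2$. Define

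$$
\mathcal T=\{z:M\le|\Delta^kz_t|\le4M\text{ for at least }\nu T\text{ times }t>k\}.
$$

The first term in (12) is then exponentially small.

Outside the noise exception, $z\in\mathcal T$ forces $|\omega_t|\in[M/2,5M]$ at no fewer than $\nu T/2$ times. We exclude this in two cases.

- Suppose $|\phi|>1-1/n$, where $n\ge2$. Given the past at time $t-n$, the variable $v_t$ is log-concave with variance at least $cn$. Hence $|\omega_t|\in[M/2,5M]$ has conditional probability at most $C/\sqrt n$. Fix $n$ so that this is at most $\nu/4$, and apply Azuma's inequality in each residue class modulo $n$.
- Suppose $|\phi|\le1-1/n$. Then (11) gives $\sum_t|\log\omega_t^2-\mu|\le CnT$. This is incompatible with $\nu T/2$ such times once $|\mu|$ exceeds a constant $\mu_1$.

Taking $\Theta_1=\{|\mu|\le\mu_1,\ |\phi|\le1-1/n\}$ proves (12).

**Step 2: a bounded signal.** Let $m=|I|=\lfloor\beta T\rfloor$. We claim that for each $\beta\in(0,1)$ there is $B_\beta$ such that

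$$
\mathcal E=\{\theta\in\Theta_0,\ \|h\|_\infty\le B_\beta,\ \max_I|h_t|\le1\}
$$

has $\Pi(\mathcal E)\ge e^{-C\beta T}$, where $C$ does not depend on $\beta$.

Call $t$ a *reset* if $t=0$, or if $|v_t|,|h_t|,\dots,|h_{t-k+1}|$ are all at most $1$. Uniformly on $\Theta_0$, a reset is followed immediately by another with probability at least $c$.

For large $n$, a reset is also followed by another after $n$ steps, with $|h|\le n^C$ in between, with probability at least $n^{-C}$. To see this, let the process run for $n-k-1$ steps. With probability at least $1/2$ it keeps $|v|\le C\log n$ and $|h|\le n^C$. For the next $k$ steps require $v\in[C'\log n,C'\log n+1]$ and $|h|\le1$, with $C'$ large. At the last step require $|v|,|h|\le1$. Each of these $k+1$ steps has probability at least a fixed negative power of $n$.

Use blocks of length $n$ as long as they fit before $I$, and single steps afterwards. This gives $\Pi(\mathcal E)\ge H(\Theta_0)n^{-CT/n}c^{m+n}$ with $B_\beta=n^C$. The claim follows by choosing $n$ with $(\log n)/n\le\beta$.

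**Step 3: change of measure.** Draw $h^\circ$ from $\Pi(\cdot\mid\mathcal E)$. Let $h^*$ equal $h^\circ$ outside $I$ and zero on $I$. Let $\mathbb P$ be the law of $z=h^*+\xi$, averaged over $h^\circ$.

The event $\Omega=\{\sum_Iu(z_t)\le Cm\}$ has $\mathbb P(\Omega)\to1$ by the law of large numbers. On $\Omega$, (4) gives $U(h^\circ)\le U(h^*)+Cm$. The density of $\mathbb P$ on $\Omega$ is therefore at most

$$
e^{C_6\beta T}\int_{\theta\in\Theta_0}e^{-U(h)}d\Pi\le e^{C_6\beta T}Z,
$$

where $C_6$ does not depend on $\beta$. Fix $\beta<\min(1,c_1/C_6)$.

Let $\mathcal A=\{d_I(h,0)\le\varepsilon m\}$. On $\mathcal A$, at least $m/2$ times have $\omega_t^2\le C\varepsilon$. For small $\varepsilon$ this contradicts (11) when $\theta\in\Theta_1$. Thus $\Pi(\theta\in\Theta_1,\ \mathcal A)\le e^{-T}$. Use the first density bound on $\mathcal T^c$ and the second on $\mathcal T$. By (12),

$$
\mathbb E\,\Pi(\mathcal A\mid z)\le\mathbb P(\Omega^c)+e^{C_6\beta T}(e^{-c_1T}+e^{-T})\to0.
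$$

This is an average over $h^\circ$, so for each $T$ some deterministic $h^*$ satisfies the same bound. ∎

### A.3 Theorem 3

Divide the first $3NL$ times into $N$ *early cells* of length $3L$. Divide the last $3NL$ times, which lie in $I$, into $N$ *late cells* of the same length. Note that $T\le12LN$ and $N\ge(\log T)/12$. For cell $j$, let $B_j$ be its middle third and put

$$
V_j=L\sum_{t\in B_j}e^{v_t}.
$$

Given $w,w'>0$, call the cell *moderate* if $0\le\log V_j\le w$ and *quiet* if $\log V_j<-w'$.

**Lemma 4.** *For $w>0$ and $\varrho\in(0,1)$ there are $w'$ and $L_0$ such that, for all $L\ge L_0$ and all $\theta$,*

$$
\Pi(\text{at least }N/2\text{ early cells are moderate and at least }N/2\text{ late cells are quiet}\mid\theta)\le2^{N+1}\varrho^{N/4}.
$$

*Proof.* **Case 1: $1-|\phi|\le L^{-2/3}$.** Condition on the past before cell $j$, and number its times by $i=1,2,\dots$. Shift the first $2L$ innovations so that $v_i$ changes by $s(\operatorname{sign}\phi)^i\min(i/L,1)$. Each innovation moves by at most $2|s|L^{-2/3}$.

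Since $(-\log q)''\le1/4$, the Kullback–Leibler divergence of the shift is at most $s^2L^{-1/3}$. By Pinsker's inequality, the total variation distance is at most $|s|L^{-1/6}$.

After the shift, $V_j$ has the form $V^+e^s+V^-e^{-s}$ with $V^\pm\ge0$. If this lies in $[1,e^w]$, one of the two terms lies in $[1/2,e^w]$. The set of such $s$ has length at most $2(w+1)$. Averaging over $s\in[0,L^{1/12}]$ shows that the cell is moderate with conditional probability at most $(2w+3)L^{-1/12}$. This is at most $\varrho$ for large $L$. A union bound over sets of early cells gives $2^N\varrho^{N/2}$.

**Case 2: $1-|\phi|>L^{-2/3}$.** Let $t_j$ be the time just before cell $j$. Define $V_j^\circ$ like $V_j$, with the same innovations but with the recursion restarted from $\mu$ at $t_j$. The $V_j^\circ$ are iid, and

$$
|\log V_j-\log V_j^\circ|\le e^{-L^{1/3}}|v_{t_j}-\mu|.
$$

By (11), this exceeds $1$ for at most $CL^{5/3}e^{-L^{1/3}}N\le N/4$ cells, except with probability $e^{-T}\le\varrho^N$.

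Let $F$ be the distribution function of $\log V_j^\circ$. This variable is a convex function of innovations that have a log-concave joint density. By Prékopa's theorem, $F$ is log-concave.

Suppose first that $F(w+1)-F(-2)\le\varrho$. Outside the exceptional event, the event in the lemma requires $N/4$ early cells with $\log V_j^\circ\in[-1,w+1]$. This has probability at most $2^N\varrho^{N/4}$.

Otherwise $F(-2)/F(w+1)\le1-\varrho$, and log-concavity gives $F\{-2-n(w+3)\}\le(1-\varrho)^n$. Choose $n$ with $(1-\varrho)^n\le\varrho$, and set $w'=3+n(w+3)$. The event now requires $N/4$ late cells with $\log V_j^\circ\le1-w'$. This again has probability at most $2^N\varrho^{N/4}$. ∎

*Proof of Theorem 3.* We choose $A$ first and then take $L_0$ large in terms of $A$. In Steps 1 and 2, the constants $c,c_0,C$ do not depend on $A$.

**Step 1: the denominator.** Divide time into blocks of length $\ell=\lfloor L/A\rfloor$, extending the last block beyond $T$ if necessary. There are at most $CAN$ blocks. Over each block, $h^*$ moves by at most $2\pi L^{-1/2}$.

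Restrict $\theta$ to $|\mu+\log(L\ell^2)|\le1$ and $|\phi|\le1/T$. By (3), this has mass at least $T^{-b}\ge e^{-AN}$ when $A\ge12b$. In every block require

$$
\ell^2\le\sum_te^{\eta_t}\le C\ell^2,\qquad\min_t\eta_t\ge-4\log\ell.
$$

For large $C$ and $\ell$, this has probability at least $1/4$ per block. Indeed, $\Pi(\max_te^{\eta_t}\ge\ell^2)\to1-e^{-2/\pi}$, and the other two constraints fail with probability $O(C^{-1/2}+\ell^{-1})$.

On these events $|\eta_t|\le4\log\ell$ and $|v_t-\mu-\eta_t|\le1$. Thus $\sum_te^{v_t}\in[c/L,C/L]$ in each block.

Given $v$, the increments of $h$ are independent and Gaussian. A path that enters a block within $L^{-1/2}$ of $h^*$ leaves it within the same distance with probability at least $2c$. By Kolmogorov's inequality, with probability at least $c$ it does so while staying within $CL^{-1/2}$ of $h^*$. Hence

$$
\Pi(\|h-h^*\|_\infty\le CL^{-1/2})\ge e^{-CAN}.
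$$

On this set, (6) bounds the mean and variance of $U(h)-U(h^*)$ by $CN$. Jensen's and Chebyshev's inequalities give

$$
\mathbb P\{Z\ge e^{-CAN}e^{-U(h^*)}\}\to1.\tag{13}
$$

**Step 2: the numerator.** For a vector $x$, let $W_j(x)$ be $L^{-1/2}$ times its sum over the first half of $B_j$ minus its sum over the second half. Define $W'_j(x)$ in the same way from the two halves of the whole cell.

Given $v$, these contrasts of $h$ and $z$ are independent across cells under $\Pi$, because they involve only increments and noise within the cell. By summation by parts, $W_j(h)$ and $W_j'(h)$ are centered Gaussian with

$$
\operatorname{Var}\{W_j(h)\mid v\}\le V_j/4,\qquad\operatorname{Var}\{W_j'(h)\mid v\}\ge V_j.\tag{14}
$$

Call an early cell *matched* if $W_j(z)\ge A/2$ and $|W'_j(z)|\le4A$. Let $\mathcal T$ be the event that at least $3N/4$ early cells are matched. For these cells,

$$
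W_j(h^*)=2A\cot(\pi/L)/L\ge0.6A,\qquad|W_j'(h^*)|\le3A.
$$

The noise contrasts are centered and have bounded variance. For large $A$, each early cell is therefore matched with $\mathbb P$-probability at least $0.9$, independently of the others. Thus $\mathbb P(\mathcal T)\to1$.

Now work under $\Pi$, given $v$. If $V_j<1$, then (5), (14) and Chernoff's bound show that the cell is matched with probability at most $\varrho:=e^{-c_0A^2}$. If $V_j>e^w$, the Gaussian density bound gives probability at most $8Ae^{-w/2}$. Choose $w$ so that this is at most $\varrho$. Then

$$
\Pi(\mathcal T,\ \text{fewer than }N/2\text{ early cells are moderate})\le2^N\varrho^{N/4}.
$$

Take $w'$ from Lemma 4 and put $\varepsilon=\varrho e^{-w'/2}$. Let $\mathcal A$ be the event that $|W_j'(h)|\le\varepsilon$ in at least $3N/4$ late cells. By (14), a cell that is not quiet satisfies this inequality with probability at most $\varrho$. Hence

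$$
\Pi(\mathcal A,\ \text{fewer than }N/2\text{ late cells are quiet})\le2^N\varrho^{N/4}.
$$

Together with Lemma 4, these bounds give $\Pi(\mathcal A\cap\mathcal T)\le2^{N+2}e^{-c_0A^2N/4}$.

**Step 3: conclusion.** By (13) and Fubini's theorem,

$$
\mathbb E\,\Pi(\mathcal A\mid z)\le o(1)+e^{CAN}\,\Pi(\mathcal A\cap\mathcal T).
$$

This tends to zero when $A$ is a sufficiently large constant.

If $d_j$ is the loss in late cell $j$, then $|W_j'(h)|\le\sqrt{3d_j}+d_j$. Outside $\mathcal A$, more than $N/4$ late cells therefore have $d_j\ge c\varepsilon^2$. So $d_I(h,h^*)\ge c\varepsilon^2N$, which proves the first assertion.

Finally, let $f$ be Gaussian. The functionals $e_j=W_j'/\sqrt3$ of the late cells are orthonormal. The Jacobian of $\hat h$ is the posterior covariance matrix, so Stein's identity gives

$$
\mathbb E\operatorname{Var}\{e_j(h)\mid z\}=\mathbb E\{e_j(\xi)e_j(\hat h)\}.
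$$

Put $Y=\mathbb E\sum_je_j(\hat h)^2$. The bound on $\Pi(\mathcal A\mid z)$ and the Cauchy–Schwarz inequality yield

$$
c\varepsilon^2N\le\mathbb E\int\sum_je_j(h)^2\,d\Pi(h\mid z)\le\sqrt{NY}+Y.
$$

Hence $Y\ge c\varepsilon^4N$. Since $Y\le\mathbb E\sum_{t\in I}\hat h_t^2$, the second assertion follows. ∎
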